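# FREEZING THE FILTER: WHEN SPARSE STATE MEASUREMENTS LEAD TO THE TRUE MECHANISMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The UCD method learns several latent causal mechanisms from their sum and from occasional measurements of their states. It filters under the current parameters, freezes the filter, and differentiates only the last transition before each measurement. We ask which measurement schedules make this biased update move toward the true mechanisms, and answer in the limit of exact filtering.

With one lag and independently timed measurements, every positive measurement rate works. The truth is locally stable, and under the frozen loss it beats any current iterate by at least that iterate's Kullback–Leibler error rate. On convex classes of transition kernels this gives global convergence, even where the exact likelihood has spurious local maxima. In contrast, periodic measurements can make the truth unstable, even when every second state is revealed. With $L$ lags, the measurement rate needed to guarantee stability is $1-(\ln 2+o(1))/L$, and linear Gaussian mechanisms show that the constant is sharp. Changing which measurements are scored restores the guarantees for every lag and rate.

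## 1 INTRODUCTION

An observed time series may be the sum of several mechanisms that act on the same variables through different causal graphs. Anonymous (2027) propose UCD to recover these graphs when the individual states are revealed at a sparse set of times. A particle filter tracks the hidden states between measurements, and the parameters are trained to predict each revealed state.

During a parameter update, UCD holds the particle histories fixed. If the previous measurement is a hundred steps old, the prediction depends on the parameters through a hundred transitions, and the update ignores ninety-nine of them. The omitted part of the gradient can be much larger than the retained part. The true parameters remain a fixed point, but identifiability does not tell us whether that point attracts or repels.

We therefore ask: **how often, and on what schedule, must the states be measured for the frozen update to work, whatever the mechanisms are?** Let $p$ be the probability that a state is measured and $L$ the maximum lag. Our contributions are:

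(i) For $L=1$ and every $p>0$, we prove a global inequality for the frozen loss and local stability of the truth. The mechanisms may be nonlinear and non-Gaussian. We deduce global convergence on convex classes and a finite-sample bound for an online variant.

(ii) We show that random timing matters. For every period $n\ge2$, there is a linear Gaussian model that is unstable under measurements of period $n$, yet stable under random measurements of any rate.

(iii) We locate the threshold for long lags. Stability always holds when $p^L(1+p)>1$. For every $\kappa>\ln2$ and large $L$, it can fail at every $p\le1-\kappa/L$.

(iv) We show that scoring only those measurements that end a run of $L$ consecutive measurements removes the threshold.

## 2 RELATED WORKS

**Truncated Gradients in Filters** Jonschkowski et al. (2018) train particle filters with gradients stopped at resampling. Corenflos et al. (2021) prove that such truncation has a non-vanishing bias, and Ścibior & Wood (2021) and Younis & Sudderth (2023) construct corrected gradients. These works quantify or remove the bias. We keep the bias and determine when the update reaches the truth despite it. For Baum–Welch, which uses the full likelihood, Yang et al. (2017) prove convergence from within a basin of attraction.

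**Stability of Updates That Are Not Gradients** The closest classical results concern pseudo-linear regression, which also treats filtered regressors as constants. It converges under a positive-real condition on the unknown linear system (Ljung, 1977) and can fail otherwise (Ljung et al., 1975). Our guarantees replace that condition on the system by a condition on the schedule. Our counterexamples borrow the idea of exciting a bad frequency with a correlated regressor. The role of sampling also parallels on-policy and off-policy temporal-difference learning (Tsitsiklis & Van Roy, 1997).

**Relative Entropy and Online Learning** Chain-rule identities for filter errors appear in Clark et al. (1999) and Hsu et al. (2012), where they bound the error of a given filter. We use such an identity to compare two kernels on the same incorrect filter. Our global consequences combine that comparison with the standard analyses of projected gradient descent (Zinkevich, 2003) and Bayesian mixtures (Barron, 1998).

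## 3 PRELIMINARIES

Let $z_t=(z_{1,t},\dots,z_{K,t})$ collect the states of $K$ mechanisms in $\mathbb R^d$. Write $x_t=\sum_k z_{k,t}$ and $H_t=(z_t,\dots,z_{t-L+1})$. For random variables, $\|\cdot\|$ is the $L^2$ norm. Logarithms are natural.

**Definition 3.1 (Randomly measured mechanisms).** The process $(z_t)_{t\in\mathbb Z}$ is stationary and Markov of order $L$. Its transition density $q_*=q_{\theta_*}$ belongs to a family of positive densities $q_\theta(z\mid H)$ with
$$\mathcal K(\theta):=\mathbb E\,\mathrm{KL}\big(q_*(\cdot\mid H_{t-1})\,\|\,q_\theta(\cdot\mid H_{t-1})\big)<\infty .$$
The indicators $o_t$ are i.i.d. Bernoulli$(p)$, with $p>0$, and are independent of the states. We observe $y_t=(1,z_t)$ if $o_t=1$ and $y_t=(0,x_t)$ otherwise. Put $\mathcal F_t=\sigma(y_u:u\le t)$.

**Exact Filters** Fix $t$. Let $\tau$ be the last time before $t$ with $o_\tau=\dots=o_{\tau-L+1}=1$. Then $H_\tau$ is known, and $N=t-\tau$ is independent of the states and has geometric tails. Define $P_\theta$ from the true law $P$ by
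$$\frac{dP_\theta}{dP}=\ell_\theta:=\prod_{u=\tau+1}^{t}\frac{q_\theta(z_u\mid H_{u-1})}{q_*(z_u\mid H_{u-1})}.$$
Thus $P_\theta$ restarts the process at $H_\tau$ with kernel $q_\theta$. Its conditional laws give the exact filter under $\theta$.

**Definition 3.2 (Frozen loss and mean update).** The *plain rule*, used by UCD, scores every measurement. The *run rule* scores a measurement only if the previous $L-1$ states were also measured. Both assimilate every measurement, and **they coincide when $L=1$**.

Let $U=(z_{t-1},\dots,z_{t-L+1})$. Since the indicators are independent, the information available before a scored measurement can be represented by $\mathcal P=\mathcal F_{t-1}$ under the plain rule, and by $\mathcal P=\mathcal F_{t-1}\vee\sigma(U)$ under the run rule. Put
$$\mathcal G=\mathcal P\vee\sigma(z_t),\qquad \pi_\theta=P_\theta(H_{t-1}\in\cdot\mid\mathcal P),\qquad (\pi q)(z)=\int q(z\mid H)\,\pi(dH).$$
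With $s_u(\theta)=\nabla\log q_\theta(z_u\mid H_{u-1})$, the frozen loss and the mean update are
$$\Lambda(\theta';\theta)=\mathbb E\,\mathrm{KL}(\pi_{\theta_*}q_*\,\|\,\pi_\theta q_{\theta'}),\qquad g(\theta)=\mathbb E\big[\mathbb E_\theta[s_t(\theta)\mid\mathcal G]\big]. \tag{1}$$

The inner expectation in $g$ is the gradient of $\log(\pi_\theta q_{\theta'})(z_t)$ in $\theta'$ at $\theta'=\theta$. Under the plain rule, $\theta\leftarrow\theta+\eta g(\theta)$ is therefore the gradient step of UCD with exact filtering, infinite data and no penalties.

**Definition 3.3 (Regular model).** A model is regular if the following hold on a neighborhood of $\theta_*\in\mathbb R^m$.

- For each $\theta$, the score $s_u(\theta)$ exists almost surely, and $s_u(\theta)\to s_u:=s_u(\theta_*)$ in probability as $\theta\to\theta_*$.
- The map $\theta\mapsto\log q_\theta(z_u\mid H_{u-1})$ has a Lipschitz constant $B_u=B(z_u,H_{u-1})$ satisfying $\mathbb E\exp(\lambda\sum_{u=1}^nB_u)\le C^n$ for some $\lambda,C>0$ and all $n$.

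Stable linear structural equation models with Gaussian or Laplace noise are regular. Appendix A.1 verifies this and proves the next lemma. Write $\mathcal I=\mathbb E[s_ts_t^\top]$ for the Fisher information of a fully observed transition.

**Lemma 3.4 (Linearization).** *In a regular model, $g(\theta)=-J(\theta-\theta_*)+o(|\theta-\theta_*|)$, where*
$$J=\mathbb E[\hat s\,S^\top],\qquad \hat s=\mathbb E[s_t\mid\mathcal G],\qquad S=\sum_{u=\tau+1}^t s_u. \tag{2}$$
*The same holds for $L=1$ and measurements of period $n$, with $t$ a measurement time and $\tau=t-n$.*

We call the truth *stable* if $J+J^\top\succ0$. Sufficiently small steps then converge to it geometrically from a neighborhood. We call it *unstable* if $J$ has an eigenvalue with negative real part. The linearized iteration $I-\eta J$ then has spectral radius above one for every $\eta>0$.

## 4 GUARANTEES

### 4.1 A GLOBAL INEQUALITY

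An incorrect filter might be expected to favor the incorrect kernel that produced it. Under the run rule this never happens.

**Theorem 4.1 (The truth wins on every frozen filter).** *Use the run rule, or let $L=1$. Define the error rate*
$$D(\theta)=\mathbb E\,\mathrm{KL}\big(P(y_t\mid\mathcal F_{t-1})\,\|\,P_\theta(y_t\mid\mathcal F_{t-1})\big).$$
*For all $\theta,\theta'$,*
$$\Lambda(\theta;\theta)-\Lambda(\theta';\theta)\ \ge\ D(\theta)-\mathcal K(\theta').$$
*In particular,*
$$\Lambda(\theta;\theta)-\Lambda(\theta_*;\theta)\ \ge\ D(\theta)\ \ge\ p^{L+1}\mathcal K(\theta). \tag{3}$$

*Proof.* Write $\Delta(X\mid\mathcal B)$ for the $P$-expected divergence between the conditional laws of $X$ given $\mathcal B$ under $P$ and $P_\theta$. Each such quantity is at most $\mathrm{KL}(P\|P_\theta)=\mathbb E[N]\,\mathcal K(\theta)<\infty$. By stationarity,
$$f:=\Delta(H_{t-1}\mid\mathcal F_{t-1})=\Delta(H_t\mid\mathcal F_t).$$
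Indeed, shifting $t$ by one changes the restart time only when $H_t$ is fully measured, and the divergence is then zero with either restart time.

The observation $y_t$ is a function of $(H_t,o_t)$, and $o_t$ is independent of $(H_t,\mathcal F_{t-1})$ under both laws. Also, $H_t=(z_t,U)$. Expanding $\Delta(H_t\mid\mathcal F_{t-1})$ by the chain rule in these two ways gives
$$D(\theta)+f=\Delta(U\mid\mathcal F_{t-1})+\Lambda(\theta;\theta).$$
Since $U$ is also a function of $H_{t-1}$,
$$f=\Delta(U\mid\mathcal F_{t-1})+\Delta(H_{t-1}\mid\mathcal P).$$
Hence $\Lambda(\theta;\theta)=D(\theta)+\Delta(H_{t-1}\mid\mathcal P)$.

The expected divergence between the joint laws $\pi_{\theta_*}\otimes q_*$ and $\pi_\theta\otimes q_{\theta'}$ is $\Delta(H_{t-1}\mid\mathcal P)+\mathcal K(\theta')$. Marginalizing to $z_t$ shows that $\Lambda(\theta';\theta)$ is at most this quantity. Subtraction gives the first claim.

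Finally, the event $o_t=\dots=o_{t-L}=1$ contributes $p^{L+1}\mathcal K(\theta)$ to $D(\theta)$, and all other measurement patterns contribute nonnegative amounts. □

Consequently, any $\theta$ that minimizes its own frozen loss has the true transition kernel.

### 4.2 GLOBAL CONVERGENCE

**Corollary 4.2 (Convex classes).** *In the setting of Theorem 4.1, let $q_\theta$ be affine in $\theta$ on a compact convex set $\Theta$ of diameter $r_\Theta$, and suppose $|g|\le G$. From any starting point, $n$ projected steps of size $\eta=r_\Theta/(G\sqrt n)$ satisfy*
$$\frac1n\sum_{i=1}^nD(\theta_i)\le\frac{r_\Theta G}{\sqrt n}.$$
*Every fixed point of the projected step has $\mathcal K(\theta)=0$.*

*Proof.* Affinity, the inequality $a-1\ge\log a$, and Eq. (3) give
$$\langle g(\theta),\theta_*-\theta\rangle=\mathbb E\left[\frac{(\pi_\theta q_*)(z_t)}{(\pi_\theta q_\theta)(z_t)}-1\right]\ge D(\theta). \tag{4}$$
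At a fixed point the left side is nonpositive, which proves the last claim. In general,
$$2\eta D(\theta_i)\le|\theta_i-\theta_*|^2-|\theta_{i+1}-\theta_*|^2+\eta^2G^2,$$
and summing proves the bound. □

One such class consists of all joint transition matrices on a finite state space with entries above a positive floor. Ascent on the exact likelihood has no comparable guarantee for convex classes, as we prove in Appendix A.3.

**Proposition 4.3 (Freezing can remove a likelihood trap).** *There are two binary mechanisms with $L=1$ and an affine family indexed by $\theta\in[0,1]$, with $\theta_*=0$, such that the following holds for $p\le10^{-3}$. The population log-likelihood of the observations has a local maximum in $(1/2,1]$, whereas $g(\theta)<0$ throughout $(0,1]$.*

**An online variant.** For nonconvex classes we replace the gradient step by a mixture. Let $L=1$, let $z_0$ be known, and start from $\pi_0=\delta_{z_0}$ and a prior $\Pi_1$. At each time $t$:

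1. Predict $z_t$ by $\mu_t=\int\pi_{t-1}q_\theta\,\Pi_t(d\theta)$.
2. Condition $\mu_t$ on $y_t$ to obtain $\pi_t$.
3. Set $\Pi_{t+1}(d\theta)\propto(\pi_{t-1}q_\theta)(z_t)^{o_t}\,\Pi_t(d\theta)$.

Exact Bayesian inference would need a filter for each $\theta$. This procedure runs one filter and never revisits the past. Let $d_t$ be the expected divergence from the true conditional law of $y_t$, given $z_0,y_{1:t-1}$, to the law induced by $\mu_t$.

**Theorem 4.4 (Finite-sample bound).** *For every $T$ and every probability measure $\nu$ on the parameters,*
$$\sum_{t=1}^Td_t\le\frac{\mathrm{KL}(\nu\|\Pi_1)}{p}+T\int\mathcal K\,d\nu .$$
*In a regular model with prior density bounded below near $\theta_*$, this gives $\sum_{t\le T}d_t\le\big(\frac m2\log T+O(1)\big)/p$.*

*Proof.* Assume the right side is finite. Let $\pi_t^*,\mu_t^*$ be the true filter and predictor. Put $f_t=\mathbb E\,\mathrm{KL}(\pi_t^*\|\pi_t)$, so $f_0=0$. As in Theorem 4.1,
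$$\mathbb E\,\mathrm{KL}(\mu_t^*\|\mu_t)=d_t+f_t,\qquad \mathbb E\,\mathrm{KL}(\mu_t^*\|\pi_{t-1}q_\theta)\le f_{t-1}+\mathcal K(\theta).$$
The update of $\Pi_t$ gives $\prod_t\mu_t(z_t)^{o_t}=\int\prod_t(\pi_{t-1}q_\theta)(z_t)^{o_t}\,d\Pi_1$. By Jensen's inequality,
$$\sum_to_t\log\frac{\mu_t^*(z_t)}{\mu_t(z_t)}\le\mathrm{KL}(\nu\|\Pi_1)+\int\sum_to_t\log\frac{\mu_t^*(z_t)}{(\pi_{t-1}q_\theta)(z_t)}\,d\nu .$$
Each logarithm has integrable negative part and is independent of its multiplier $o_t$. Taking expectations yields
$$p\sum_{t\le T}(d_t+f_t)\le\mathrm{KL}(\nu\|\Pi_1)+p\sum_{t\le T}f_{t-1}+pT\int\mathcal K\,d\nu .$$
Induction on $T$ shows that every $f_t$ is finite, and cancellation proves the bound.

In a regular model, $\mathcal K(\theta)=\mathbb E[q_\theta/q_*-1-\log(q_\theta/q_*)]=O(|\theta-\theta_*|^2)$. Take $\nu$ uniform on a ball about $\theta_*$ of radius proportional to $T^{-1/2}$. □

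### 4.3 LOCAL STABILITY

**Theorem 4.5 (Stability for all regular models).** *Under the run rule,*
$$J+J^\top\succeq(p+p^{L+1})\,\mathcal I. \tag{5}$$
*Under the plain rule,*
$$\frac p2\,(J+J^\top)\succeq\Big(p^{L+1}-\sqrt{(p-p^{L+1})(1-p^{L+1})}\Big)\,\mathcal I. \tag{6}$$
*Hence, if $\mathcal I\succ0$, the truth is always stable under the run rule. It is stable under the plain rule whenever $L=1$ or $p^L(1+p)>1$.*

*Proof.* Fix a direction $v$ and replace each score by its inner product with $v$. Then $J$ and $\mathcal I$ stand for $v^\top Jv$ and $v^\top\mathcal Iv$. With $S'=S-s_t$, define
$$R'=S'-\mathbb E[S'\mid\mathcal F_{t-1}],\qquad R=S-\mathbb E[S\mid\mathcal F_t],\qquad \iota=\mathbb E[S\mid\mathcal F_t]-\mathbb E[S'\mid\mathcal F_{t-1}].$$
The score $s_t$ has mean zero given the earlier states and all indicators. Therefore
$$R'+s_t=\iota+R, \tag{7}$$
and both sides are orthogonal sums. Since $\mathbb E[\hat s\mid\mathcal F_{t-1}]=0$, Eq. (2) becomes $J=\mathbb E[\hat s\,(R'+s_t)]$.

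Let $R^+$ be $R'$ with $t$ replaced by $t+1$. It is zero if $o_t=\dots=o_{t-L+1}=1$, and equals $R$ otherwise. Let $E=\{o_t=\dots=o_{t-L}=1\}$. On $E$ we have $\hat s=\iota=s_t$.

**Run rule.** Polarization gives
$$2J=\|\hat s\|^2+\big\|\mathbb E[R'+s_t\mid\mathcal G]\big\|^2-\big\|\mathbb E[R'\mid\mathcal G]\big\|^2 .$$
Adding the independent variable $o_t$ to $\mathcal G$ produces $\mathcal F_t\vee\sigma(H_t)$. By Eq. (7), the middle term is thus $\|\iota\|^2+\|\mathbb E[R\mid\mathcal F_t,H_t]\|^2$.

We may replace $R$ by $R^+$ here, because both conditional expectations vanish when $H_t$ is fully measured. Stationarity and the Markov property then give
$$\big\|\mathbb E[R\mid\mathcal F_t,H_t]\big\|=\big\|\mathbb E[R'\mid\mathcal F_{t-1},H_{t-1}]\big\|=\big\|\mathbb E[R'\mid\mathcal F_{t-1},H_{t-1},z_t]\big\|\ge\big\|\mathbb E[R'\mid\mathcal G]\big\|.$$
So $2J\ge\|\hat s\|^2+\|\iota\|^2$. Since $\hat s=s_t$ when $o_{t-L}=1$, and $\iota=s_t$ on $E$, Eq. (5) follows.

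**Plain rule.** We have $\|R\|\ge\|R^+\|=\|R'\|$, so Eq. (7) implies $\|\iota\|^2\le\mathcal I$. On $\{o_t=1\}$ we have $\iota=\mathbb E[R'+s_t\mid\mathcal G]$. Hence
$$pJ=\mathbb E[o_t\hat s\iota]=p^{L+1}\mathcal I+\mathbb E[o_t\hat s\iota\,\mathbf 1_{E^c}].$$
Conditional Jensen, applied for each measurement pattern, gives $\mathbb E[o_t\hat s^2\mathbf 1_{E^c}]\le(p-p^{L+1})\mathcal I$. Also, $\mathbb E[\iota^2\mathbf 1_{E^c}]\le(1-p^{L+1})\mathcal I$. Cauchy–Schwarz proves Eq. (6). Squaring shows that its coefficient is positive exactly when $p^L+p^{L+1}>1$. □

## 5 COUNTEREXAMPLES

### 5.1 SETUP

All our counterexamples lie in the linear model class of UCD, with $K=2$, Gaussian noise and the plain rule. They come from one reduction.

Let $w_t$ be a stable Gaussian autoregression of order at most $L$, with independent, nondegenerate noise coordinates. Call its first coordinate $a_t$, and suppose that the noise $\varepsilon_t$ of this coordinate has variance one. Let $\hat\varepsilon_t$ be the conditional mean of $\varepsilon_t$ given the measurement pattern, $w_t$, and the measured values $w_u$ with $u<t$. Put $Q_h=\mathbb E[\hat\varepsilon_t\varepsilon_{t-h}]$.

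**Lemma 5.1 (Instability criterion).** *Under either schedule of Lemma 3.4, suppose that for some $\rho\in(0,1)$,*
$$\Gamma(\rho):=\sum_{h\ge0}\rho^hQ_h+(1-\rho^2)Q_0<0 .$$
*Then there is a two-mechanism linear Gaussian model, with one additional variable $\chi$ and spectral radius $\max\{\rho,\text{that of }w\}$, for which $\operatorname{tr}J<0$. This holds for every set of learned coefficients and noise scales that includes a lagged coefficient $\chi\to a$ of the first mechanism.*

Appendix A.2 gives the proof. A negative trace implies instability, both when all parameters are learned and when the instantaneous coefficients are held at zero, in which case $\mathcal I\succ0$.

The edge $\chi\to a$ is absent from the true model. If only its coefficient is learned, any small error is amplified, so the update grows a false edge. Freezing is the cause, since the unfrozen loss $\Lambda(\theta;\theta)$ is minimized at the truth under every schedule.

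### 5.2 PERIODIC MEASUREMENTS

**Theorem 5.2 (Every period can fail).** *For each $n\ge2$ there is a linear Gaussian model with $K=2$, $L=1$, $d=2n$, spectral radius $1/2$ and $\mathcal I\succ0$ whose truth is unstable under measurements of period $n$. The same model is stable under random measurements of every rate $p>0$.*

*Proof.* Let $w_t=Aw_{t-1}+\xi_t$ in $\mathbb R^{2n-1}$, with standard Gaussian noise, $Ae_i=8e_{i+1}$ for $i<2n-1$, and $Ae_{2n-1}=0$. Put $v=(e_n-e_{2n-1})/\sqrt2$ and $\varepsilon_t=v^\top\xi_t$. An orthogonal change of coordinates makes $\varepsilon_t$ the first noise coordinate and keeps the noise standard.

Given $w_{t-n}$, the measurement $w_t$ reveals $X=\sum_{h<n}A^h\xi_{t-h}$. Its covariance is diagonal, and the entries with index at least $n$ all equal $\omega=\sum_{h<n}64^h$. Hence $\hat\varepsilon_t=v^\top X/\omega$, which gives
$$Q_0=\frac1\omega,\qquad Q_{n-1}=-\frac{8^{n-1}}{2\omega},\qquad Q_h=0\ \text{ otherwise}.$$
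Thus $\Gamma(1/2)=(7/4-4^{n-1}/2)/\omega<0$. Apply Lemma 5.1 and Theorem 4.5. □

### 5.3 LONG LAGS

**Theorem 5.3 (Sharp measurement threshold).** *Use the plain rule with random measurements.*

*(a) For every $L\ge2$ and $p<3-2\sqrt2$, some linear Gaussian model with $K=2$, $d=L+2$ and $\mathcal I\succ0$ has an unstable truth.*

*(b) If $\kappa>\ln2$ and $L$ is large enough, such a model exists for every $p\le1-\kappa/L$.*

*(c) If $0<\kappa<\ln2$ and $L$ is large enough, the truth is stable for every $p\ge1-\kappa/L$ in every regular model with $\mathcal I\succ0$.*

*Proof.* Part (c) follows from Theorem 4.5, because $p^L(1+p)\to2e^{-\kappa}>1$ at $p=1-\kappa/L$.

For (a) and (b), we hide the current noise behind a mask that can be removed only if the preceding $L-1$ states were all measured. Let $\varepsilon,\xi,b^1,\dots,b^{L-1}$ be independent standard Gaussian white noises. Fix $\alpha\in(0,1)$ and a large $M$, and put $m_t=\sum_{j=1}^{L-1}b^j_{t-j}$. Define $w=(a,a',b^1,\dots,b^{L-1})$ by
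$$a_t=Mm_t+\varepsilon_t,\qquad a'_t=Mm_t+\alpha^{-1}(a_{t-1}-Mm_{t-1})+\xi_t/M. \tag{8}$$
This is an autoregression of order $L$ with spectral radius zero.

Measuring $w_u$ is equivalent to measuring the $b_u^j$, the value $a_u$, and
$$a_u-a_u'=\varepsilon_u-\alpha^{-1}\varepsilon_{u-1}-\xi_u/M .$$
Different masks $m_u$ use disjoint sets of variables. Thus $a_u$ reveals $\varepsilon_u$ if the previous $L-1$ times were measured. Otherwise it reveals only $\varepsilon_u$ plus independent noise of variance at least $M^2$.

Let $r$ be the length of the run of measurements ending at the scored time $t$. With probability $p^{L-1}$ we have $r\ge L$, and then $\hat\varepsilon_t=\varepsilon_t$.

Each value $r\le L-1$ has probability $(1-p)p^{r-1}$. In this case every mask in the run contains an unmeasured variable from time $t-r$. The run involves $\varepsilon_{t-r},\dots,\varepsilon_t$, and earlier measurements involve none of these. As $M\to\infty$, $\hat\varepsilon_t$ therefore converges to the projection of $\varepsilon_t$ onto the span of the $r$ linearly independent variables $\varepsilon_u-\alpha^{-1}\varepsilon_{u-1}$, $t-r<u\le t$. Their orthogonal complement within the span of $\varepsilon_{t-r},\dots,\varepsilon_t$ is generated by $\sum_{h=0}^r\alpha^h\varepsilon_{t-h}$. Hence
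$$\hat\varepsilon_t\to\varepsilon_t-\frac{\sum_{h=0}^r\alpha^h\varepsilon_{t-h}}{\sum_{h=0}^r\alpha^{2h}} .$$
The coefficients on the right sum to $1-(1+\alpha)/(1+\alpha^{r+1})$. Since $Q_h=0$ for $h\ge L$,
$$\lim_{M\to\infty}\lim_{\rho\to1}\Gamma(\rho)=\Phi:=p^{L-1}-\sum_{r=1}^{L-1}(1-p)p^{r-1}\,\frac{\alpha-\alpha^{r+1}}{1+\alpha^{r+1}}. \tag{9}$$
By Lemma 5.1, it suffices to make $\Phi$ negative.

For (a), take $\alpha=\sqrt2-1$ and keep only $r=1$. Then $\Phi\le p-(1-p)(\sqrt2-1)/2$, which is negative for $p<3-2\sqrt2$.

For (b), each fraction in Eq. (9) is at least $\alpha-2\alpha^{r+1}$, so
$$\Phi\le p^{L-1}-\alpha(1-p^{L-1})+\frac{2(1-p)}{1-\alpha}.$$
Because $e^{-\kappa}<1/2$, we can fix $\alpha<1$ and $\gamma\in(0,1)$ with $e^{-\kappa}-\alpha(1-e^{-\kappa})+2\gamma/(1-\alpha)<0$. For large $L$, this gives $\Phi<0$ throughout $1-\gamma\le p\le1-\kappa/L$. For $p<1-\gamma$, the term $r=1$ gives
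$$\Phi\le(1-\gamma)^{L-1}-\gamma\,\frac{\alpha-\alpha^2}{1+\alpha^2},$$
which is also negative for large $L$. □

Instability does not require a root near the unit circle. For $L=2$, $p=0.1$, $\alpha=0.4$ and $\rho=0.9$, the same calculation gives $\Gamma(\rho)<-0.01$ for large $M$. This model satisfies UCD's bound of $0.95$ on the spectral radius.

## 6 CONCLUSION

The measurement schedule determines whether freezing the filter is safe for all mechanisms. With one lag, random timing suffices at any rate, while no period greater than one does. With long lags, a universal guarantee for the plain rule requires, asymptotically, that half of the scored measurements have a fully measured history. The run rule needs only a positive rate.

The real-data configuration of UCD, with $L=1$, falls under our guarantees when the model is correctly specified. Its default synthetic configuration has $L=2$ and $p=0.4$. This lies between our instability bound of about $0.17$ and our stability bound of about $0.755$. The run rule covers that case, but the exact threshold of the plain rule at $L=2$ remains open.

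## A APPENDIX

### A.1 Linearization and Regularity

*Proof of Lemma 3.4.* Put $V=\sum_{u=\tau+1}^tB_u$ and $\delta=\theta-\theta_*$. For $0<c\le1$, Jensen's inequality gives $\mathbb Ee^{c\lambda V}\le\mathbb E\,C^{cN}$. This is finite for small $c$, because $N$ has geometric tails or is constant. We also have $|\log\ell_\theta|\le|\delta|V$ and $|s_t(\theta)|\le V$. For small $\delta$, these bounds supply all the domination needed below.

Differentiating $\int q_\theta(z\mid H)\,dz=1$ gives $\mathbb E_\theta s_t(\theta)=0$. Write
$$\varphi_\theta=\mathbb E_\theta[s_t(\theta)\mid\mathcal G]=\frac{\mathbb E[\ell_\theta s_t(\theta)\mid\mathcal G]}{\mathbb E[\ell_\theta\mid\mathcal G]} .$$
Then $\mathbb E[\ell_\theta\varphi_\theta]=0$, so $g(\theta)=\mathbb E[(1-\ell_\theta)\varphi_\theta]$.

By dominated convergence, $\|\ell_\theta-1-S^\top\delta\|=o(|\delta|)$. The numerator of $\varphi_\theta$ converges to $\hat s$ in $L^4$. The reciprocal of its denominator converges to one in probability. It is at most $\mathbb E[\ell_\theta^{-1}\mid\mathcal G]$, which is bounded in $L^8$, so it also converges in $L^4$. Hence $\varphi_\theta\to\hat s$ in $L^2$, and $g(\theta)=-\mathbb E[\hat sS^\top]\delta+o(|\delta|)$. □

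**Linear mechanisms.** With Gaussian noise, take $B_u=C(1+|z_u|^2+|H_{u-1}|^2)$. Stability bounds the operator norm of the covariance of $(z_{1-L},\dots,z_n)$ uniformly in $n$. Diagonalizing this covariance gives the required exponential moment.

With Laplace noise, take $B_u=C(1+|z_u|+|H_{u-1}|)$. The moving-average representation bounds $\sum_{u=1}^nB_u$ by $Cn+\sum_jc_j|\epsilon_j|$. Here the $\epsilon_j$ are the independent noise coordinates, the $c_j$ are uniformly bounded, and $\sum_jc_j=O(n)$. The moment bound follows by independence. The conditions on the score hold because each residual is nonzero almost surely.

### A.2 Proof of the Instability Criterion

**Construction.** The first mechanism is $(\chi,w)$, where $\chi$ is an independent Gaussian AR(1) process with coefficient $\rho$ and variance one. The second mechanism is Gaussian white noise, with standard deviation $1/\sigma$ in channel $\chi$ and $\sigma$ in every other channel. There are no instantaneous edges. As in UCD, the parameters are the instantaneous coefficients, the reduced-form lag coefficients and the noise scales.

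**Entries for $\chi\to a$.** In the first mechanism, the lag-$j$ coefficient has score $\chi_{t-j}\varepsilon_t$. Fix the measurement pattern. Channel $\chi$ and its observations are independent of the other channels and their observations. Therefore $\hat s=\tilde\chi_{t-j}\tilde\varepsilon_t$, where tildes denote conditional means given $\mathcal G$. The contribution of this pattern to the diagonal entry of $J$ is
$$\sum_{h<N}\mathbb E[\tilde\chi_{t-j}\chi_{t-j-h}]\;\mathbb E[\tilde\varepsilon_t\varepsilon_{t-h}],$$
which has absolute value at most $N$.

Let $\sigma\to\infty$. The aggregate gives $\|\tilde\chi_{t-j}-\chi_{t-j}\|\le1/\sigma$. In the other channels, only the finitely many aggregates after $\tau$ matter. At unmeasured times these carry independent noise of variance $\sigma^2$, so $\tilde\varepsilon_t\to\hat\varepsilon_t$ in $L^2$. By the Markov property, $\hat\varepsilon_t$ has mean zero given the states up to $\tau$, so it is uncorrelated with $\varepsilon_{t-h}$ for $h\ge N$. Dominated convergence over patterns shows that the diagonal entry tends to $\sum_h\rho^hQ_h$.

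The instantaneous coefficient has score $(\chi_t-\rho\chi_{t-1})\varepsilon_t$. By the same argument, its entry tends to $(1-\rho^2)Q_0\ge0$. In particular, $\Gamma(\rho)<0$ forces the limit of each lagged entry to be negative.

In the second mechanism, each coefficient $\chi\to a$ has Fisher information $\sigma^{-4}$. By Eq. (2) and Cauchy–Schwarz, its entry is at most $\sigma^{-4}\sqrt{\mathbb EN}$ in absolute value.

The diagonal entries of the learned coefficients $\chi\to a$ thus sum to at most $\Gamma(\rho)+o(1)$. Fix $\sigma$ large enough that this sum is negative.

**Remaining parameters.** Change units in both mechanisms, multiplying channel $i$ by $\beta_i$. Filtering commutes with this change. The diagonal entry for a coefficient $i\to j$ is multiplied by $(\beta_i/\beta_j)^2$, and that for a noise scale in channel $j$ by $\beta_j^{-2}$.

Choose $\beta_\chi=\beta^2$, $\beta_a=1$, and $\beta_i=\beta$ otherwise. The entries for $\chi\to a$ are multiplied by $\beta^4$, and all others by at most $\beta^2$. For large $\beta$, the trace is negative. There are finitely many sets of learned parameters, so one choice of $\sigma$ and $\beta$ serves them all. □

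### A.3 A Likelihood Trap

*Proof of Proposition 4.3.* Let the two mechanisms be independent stationary chains on $\{\pm1\}$ that keep their signs with probabilities $3/4$ and $1/4$. Call the joint kernel $q_0$. Let $q_1$ be the kernel with these probabilities exchanged, and put $q_\theta=(1-\theta)q_0+\theta q_1$. All entries lie in $[1/16,9/16]$. Eqs. (3) and (4) give $g(\theta)<0$ for $\theta>0$.

By the chain rule, $D(\theta)$ is the limit of $1/T$ times the expected divergence between the laws of $y_{1:T}$ given $z_0$. Thus $-D$ is the population log-likelihood up to a constant. It is continuous, because $\log q_\theta$ is uniformly Lipschitz in $\theta$.

The likelihood factors over blocks between measurements. Exchanging the mechanisms preserves the aggregate, so the probability of a block under $q_1$ equals its probability under $q_0$ with the mechanism labels exchanged at its measured endpoints. Changing the endpoints alters each path probability by a factor of at most $9^2$. Hence $D(1)\le p\log81$.

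Under $q_{1/2}$, the variables $x_tx_{t-2}$ are martingale differences bounded by $4$. For $Y=\sum_{t=3}^Tx_tx_{t-2}$, Hoeffding's lemma gives $\log\mathbb E_{1/2}e^{cY}\le8c^2(T-2)$. Under $q_0$, we have $\mathbb EY=(T-2)/2$. The inequality $\mathrm{KL}\ge c\,\mathbb EY-\log\mathbb E_{1/2}e^{cY}$ with $c=1/32$ yields $D(1/2)\ge1/128$.

For $p\le10^{-3}$ we therefore have $D(1)<D(1/2)$. A minimizer of $D$ on $[1/2,1]$ lies in $(1/2,1]$ and is a local maximizer of the likelihood on $[0,1]$. It is not global, because $D>0$ there by Eq. (3). □

### A.4 Limitations

All results use exact filtering, and all except Theorem 4.4 concern population quantities. We do not analyze finite particle counts, sparsity and acyclicity penalties, or adaptive optimizers such as Adam. For linear structural equation models, gradient steps are shown to converge only locally, because their kernels are not affine in the coefficients. The global results that apply to them are Theorems 4.1 and 4.4. The counterexamples are worst-case constructions and do not show that typical sparse graphs are unstable.
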